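# Simplified FPTAS for Multiobjective Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-source multiobjective shortest paths in a digraph with $n$ nodes, $m$ edges, and a constant number $d\ge 2$ of positive edge costs. Tsaggouris and Zaroliagis showed how to compute, for every node, an approximate Pareto set that is exact in the last objective and within a factor $1+\varepsilon_j$ in every other objective $j$. We give a shorter, self-contained proof of their theorem. A table indexed by budgets is filled in one pass, and the error analysis is a single inequality about a single path. For $0<\varepsilon_j\le1$ and unit-cost arithmetic, the running time is $O\big(n^{d-1}m\prod_{j<d}\frac1{\varepsilon_j}\log(nC_j)\big)$, where $C_j$ is the ratio of the largest to the smallest edge cost in objective $j$. This is a factor of $n$ below the original bound.

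## 1 Introduction

In the multiobjective shortest path problem (MOSP), each edge of a digraph carries $d$ costs, and one asks for the paths that represent the best trade-offs among them. These paths form the *Pareto set*, which can be exponentially large even for $d=2$. One therefore looks for a small set that matches every path up to a prescribed factor in each objective. This paper concerns the proof that such a set can be found efficiently.

### 1.1 Multiobjective Shortest Paths

Approximation schemes for MOSP go back to Hansen [5], Warburton [16], and Papadimitriou and Yannakakis [13]. Tsaggouris and Zaroliagis [15, Theorem 1] gave a scheme for all destinations in any digraph. It is exact in one objective and runs in time

$$O\Big(n^{d}m\prod_{j=1}^{d-1}\frac{1}{\varepsilon_j}\log(nC_j)\Big).$$

Later labeling schemes [3, 11] build on their method, and Herzel et al. [7] study approximations with one exact objective for general problems. Ashvinkumar [1] recently obtained near-linear time for constrained paths with a fixed number of resources and fixed error, but there every objective is approximated.

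The algorithm of [15] files each path in a cell determined by its true cost, and keeps one path per cell. Two paths in the same cell may land in different cells after the same edge, and the error of replacing one by the other passes to all extensions. The proof controls this by running $n-1$ Bellman–Ford rounds, with an inductive invariant whose error compounds from round to round.

We prove the same theorem without these rounds or their invariant (Section 3). Our cells are *budgets*. To traverse an edge, one pays its cost out of the budget and rounds the remainder down to a grid. The next cell then depends only on the current cell and the edge, so the cheapest affordable path is found *exactly* by one recurrence. What remains is a fact that does not involve the algorithm: a surplus of $\varepsilon$ times the cost of a path pays for all the roundings along it. Table 1 compares the two proofs.

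| | Tsaggouris and Zaroliagis [15] | This work |
|---|---|---|
| Table entries | revised over $n-1$ rounds | written once |
| Error analysis | invariant over all nodes, paths and rounds | one inequality for one path |
| Rounding errors | multiply | add |
| Grid | logarithms to base $(1+\varepsilon_j)^{1/(n-1)}$ | equal subdivisions |
| Time, general digraphs | $O(nmT)$ | $O(mT)$ |
| Time, acyclic digraphs | $O(mT)$, by a separate variant | $O(mT)$, same algorithm |

*Table 1: The two proofs, with $T=\prod_{j<d}\frac n{\varepsilon_j}\log(nC_j)$, for constant $d$, positive costs and $\varepsilon_j\le 1$.*

The ingredients are old. Dynamic programming over budgets goes back to Joksch [9]. Charging $n$ roundings to an $\varepsilon$ fraction of the cost is the standard argument of scaling methods [4, 6, 10, 16], which also handle several constraints [8, 17]. Those methods fix or guess a scale and then solve a rescaled instance, whereas our grid holds all scales at once. The grid is that of floating-point numbers, which Rizzi and Tomescu [14] used in approximation schemes for counting. Logarithmic scaling was used to precompute constrained paths by Orda and Sprintson [12].

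The closest work is the dynamic program of Ashvinkumar, Bernstein and Karczmarz [2, Section 3.2]. It treats $d=2$, in a setting with edge frequencies, and it also rounds the remaining budget down, in their case to a geometric grid. Their analysis introduces a path cost that is rounded upward after each edge. One induction shows that the recurrence optimizes under this cost, and a second bounds its compounded error. We define affordability by the step of the recurrence itself, which makes the first point immediate and reduces the second to a subtraction.

Our contribution is thus the short proof of the full theorem for every constant $d$. The saved factor of $n$ is a byproduct. We do not claim that the resulting bound is the best known, and for $d=2$ comparable bounds follow from [2, 4].

### 1.2 Applications

The reductions in [15] for constrained and non-additive shortest paths use only the covering guarantee of the theorem. Their running times therefore drop by the same factor (Section 4).

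## 2 Preliminaries

Let $G=(V,E)$ be a digraph with $n$ nodes, $m$ edges, a source $s$, and positive edge costs $c_1,\dots,c_d$, where $d\ge2$ is a constant. A *walk* may repeat nodes, while a *path* may not. The cost $c_j(q)$ of a walk $q$ is the sum over its edges, counted with multiplicity. Let $P(s,v)$ be the set of $s$-$v$ paths, and let $C_j=\max_e c_j(e)/\min_e c_j(e)$.

Given $\boldsymbol\rho=[\rho_1,\dots,\rho_d]^T$, a path $q$ *$\boldsymbol\rho$-covers* a path $p$ if $c_j(q)\le\rho_jc_j(p)$ for all $j$. A set $\Pi\subseteq P(s,v)$ is a *$\boldsymbol\rho$-cover* of $P(s,v)$ if each $p\in P(s,v)$ is $\boldsymbol\rho$-covered by some member of $\Pi$.

As in [15], arithmetic operations take unit time, and a computed path is represented by its cost vector, its last edge, and a pointer to its prefix. The time bound of [15] is derived for small error parameters. We take $0<\varepsilon_j\le1$; a larger parameter can be replaced by $1$.

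Nodes unreachable from $s$ have empty covers and are deleted first, so we may assume $m\ge n-1\ge1$. Dividing each objective by its smallest edge cost, we may also assume $1\le c_j(e)\le C_j$. We write $\hat{\mathbf c}=[c_1,\dots,c_{d-1}]^T$ and compare vectors coordinatewise.

## 3 Single-Source Multiobjective Shortest Paths

### 3.1 The SSMOSP algorithm

For each $j<d$, take the intervals $[0,1],[1,2],[2,4],[4,8],\dots$, stopping at the first that contains $2nC_j$. Cut each into $\lceil 2n/\varepsilon_j\rceil$ equal parts, and let $B_j$ be the set of endpoints of the parts. For $0\le x\le\max B_j$, let $x^\downarrow$ be the largest element of $B_j$ that is at most $x$. By construction,

$$x-x^\downarrow\le\frac{\varepsilon_j}{2n}\max\{1,x\}
\qquad\text{and}\qquad
|B_j|=O\Big(\frac n{\varepsilon_j}\log(nC_j)\Big).\tag{1}$$

A *budget* is a vector in $B=B_1\times\dots\times B_{d-1}$. Vectors are rounded coordinatewise.

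*Paying* for an edge $e$ from a budget $\mathbf b$ is possible if $\hat{\mathbf c}(e)\le\mathbf b$, and it leaves the budget $(\mathbf b-\hat{\mathbf c}(e))^\downarrow$. A walk is *$\mathbf b$-affordable* if, starting from $\mathbf b$, we can pay for all its edges in order from the last to the first. Rounding never adds to the budget, so every $\mathbf b$-affordable walk $q$ satisfies

$$\hat{\mathbf c}(q)\le\mathbf b.\tag{2}$$

The algorithm (Fig. 1) stores in $\Pi_v[\mathbf b]$ a $\mathbf b$-affordable $s$-$v$ walk of least $c_d$-cost.

```
SSMOSP(G, s, c, ε) {
  forall b ∈ B in lexicographic order {
    Π_s[b] = the empty path;
    forall v ≠ s
      Π_v[b] = a walk of least c_d-cost among  Π_u[(b − ĉ(e))↓] · e,
               over all e = (u,v) ∈ E with ĉ(e) ≤ b and a non-null entry
               (null if there is no such edge);
  }
}
```

*Figure 1: The SSMOSP algorithm. The dot appends an edge to a walk.*

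The first lemma is the entire error analysis.

**Lemma 1** *Every path $p$ is $\mathbf b$-affordable for some $\mathbf b\in B$ with $b_j\le(1+\varepsilon_j)c_j(p)$ for all $j<d$.*

*Proof.* For the empty path take $\mathbf b=\mathbf 0$. Otherwise let $p=(e_1,\dots,e_k)$, where $1\le k<n$. Start with the amounts $(1+\varepsilon_j)c_j(p)\le 2nC_j$ and round them down to get $\mathbf b$.

Fix $j<d$. In coordinate $j$ we never hold more than $2c_j(p)$, and $c_j(p)\ge1$. So by (1), each rounding loses at most $\varepsilon_jc_j(p)/n$. When $e_i$ is due, we have paid for $e_k,\dots,e_{i+1}$ and rounded at most $k<n$ times, including the initial rounding. We therefore still hold at least

$$(1+\varepsilon_j)c_j(p)-\sum_{\ell>i}c_j(e_\ell)-\varepsilon_jc_j(p)\;=\;\sum_{\ell\le i}c_j(e_\ell)\;\ge\;c_j(e_i).$$

Hence every payment is possible. ∎

The second lemma verifies the table and bounds the time to fill it.

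**Lemma 2** *Algorithm SSMOSP runs in time $O(m|B|)$. It sets $\Pi_v[\mathbf b]$ to a $\mathbf b$-affordable $s$-$v$ walk of least $c_d$-cost, or to null if none exists. Each such walk is a path.*

*Proof.* For $v=s$ the empty path is optimal. For $v\ne s$, the $\mathbf b$-affordable $s$-$v$ walks are by definition the walks $q\cdot e$ such that $e=(u,v)$, $\hat{\mathbf c}(e)\le\mathbf b$, and $q$ is a $(\mathbf b-\hat{\mathbf c}(e))^\downarrow$-affordable $s$-$u$ walk. This last budget precedes $\mathbf b$ because $c_1(e)>0$. So, inductively, the best $q$ for each $e$ is already in the table, and Fig. 1 selects the best $q\cdot e$.

Skipping a payment leaves at least as large a budget at every later step. Deleting a cycle from an affordable walk therefore keeps it affordable, and it lowers $c_d$. Thus the stored walks are paths.

For each $e$ and $j$, one scan of the sorted list $B_j$ tabulates the monotone map $x\mapsto(x-c_j(e))^\downarrow$ for $x\ge c_j(e)$. These scans take $O(m|B|)$ time in total. Afterwards, each pair of a budget and an edge takes constant time. ∎

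**Theorem 1** *Let $G$ be a digraph with a source $s$ and a constant number $d\ge2$ of positive edge costs. Let $\varepsilon_1,\dots,\varepsilon_{d-1}\in(0,1]$ and $\boldsymbol\rho=[1+\varepsilon_1,\dots,1+\varepsilon_{d-1},1]^T$. Then $\boldsymbol\rho$-covers of $P(s,v)$, for all $v\in V$, can be computed in total time*

$$O\Big(n^{d-1}m\prod_{j=1}^{d-1}\frac1{\varepsilon_j}\log(nC_j)\Big).$$

*Proof.* Output the non-null entries of each $\Pi_v$. Given $p\in P(s,v)$, take $\mathbf b$ from Lemma 1. Since $p$ is $\mathbf b$-affordable, Lemma 2 shows that $q=\Pi_v[\mathbf b]$ is a path with $c_d(q)\le c_d(p)$. By (2), $c_j(q)\le b_j\le(1+\varepsilon_j)c_j(p)$ for all $j<d$. The time bound follows from Lemma 2 and (1). ∎

This implies Theorem 1 of [15], which has $n^d$ in place of $n^{d-1}$. With $C^{max}=\max_{j<d}C_j$ and equal error parameters, we obtain the following.

**Corollary 1** *For constant $d\ge 2$, positive costs and $0<\varepsilon\le1$, single-source MOSP has an FPTAS that is exact in one objective and runs in time $O\big(m\,(n\log(nC^{max})/\varepsilon)^{d-1}\big)$.*

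### 3.2 Extensions

Two extensions are noted in [15]. The first is a faster variant for acyclic digraphs, whose bound Theorem 1 already attains on every digraph.

The second is that the cover can also be exact in the number of edges. To obtain this, add a budget coordinate with grid $\{0,1,\dots,n-1\}$, in which every edge costs $1$. Rounding loses nothing in this coordinate, so Lemma 1 holds with its budget equal to the number of edges of $p$. The table grows by a factor of $n$, which gives the time bound of [15].

The costs $c_d(e)$ may also be zero. Break ties in Fig. 1 in favor of fewer edges, and read "least $c_d$-cost" in Lemma 2 with this tie-breaking. Deleting a cycle is then still a strict improvement.

## 4 Applications

Both reductions below are due to Tsaggouris and Zaroliagis [15, Section 4]. We keep the assumptions of Theorem 1 and fix a target $t$.

### 4.1 Multiple Constrained Optimal Paths

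Given bounds $L_1,\dots,L_{d-1}$, let $p^*$ minimize $c_d$ among the $s$-$t$ paths with $c_j\le L_j$ for all $j<d$, and suppose that such a path exists. Among the members of $\Pi_t$ with $c_j\le(1+\varepsilon_j)L_j$ for all $j<d$, return one of least $c_d$-cost. The path covering $p^*$ is a candidate, so the answer has $c_d$-cost at most $c_d(p^*)$. The time is that of Theorem 1.

### 4.2 Non-Additive Shortest Paths

Here the task is to minimize $\mathcal U(c_1(p),\dots,c_d(p))$ over $P(s,t)$, where

$$\mathcal U(\mathbf x)=\sum_i\mathcal G_i(x_d)\prod_{j<d}x_j^{\beta_{ij}}.$$

The sum is finite, each $\mathcal G_i$ is non-negative and non-decreasing, $\beta_{ij}\ge0$, and $\mathcal U$ can be evaluated in constant time. Let $\Delta=\max\{1,\max_i\sum_j\beta_{ij}\}$ and $0<\varepsilon\le1$.

Apply Theorem 1 with $\varepsilon_j=\varepsilon/(2\Delta)$ and return the member of $\Pi_t$ with the least value of $\mathcal U$. The path covering an optimum exceeds the optimal value by a factor of at most $(1+\frac{\varepsilon}{2\Delta})^{\Delta}\le e^{\varepsilon/2}\le1+\varepsilon$. We thus obtain a $(1+\varepsilon)$-approximation in time $O\big(m\,(n\Delta\log(nC^{max})/\varepsilon)^{d-1}\big)$.
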